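\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Assumption}{Assumption}[section]

\newcommand{\mc}{\mathcal}
\newcommand{\tree}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dep}{dep}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}

\title{Convergence of maximum likelihood supertrees\\ from gene trees estimated on short loci}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Summary methods reconstruct a species tree by estimating one tree per locus and then combining the results.
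When loci have bounded length and there is no molecular clock, the errors in the estimated gene trees are systematic, and standard summary methods can converge to a wrong tree.
We ask whether the estimated gene trees still determine the species tree.
We prove that they do under the multispecies coalescent with Jukes--Cantor substitution, or its analogue with any number of states, for five or more species, any fixed number $L\ge3$ of sites per locus, and all parameter values outside a closed set of measure zero.
The rooted topology, all branch lengths and all scaled ancestral population sizes are determined, even if one records only which species are at distance zero in each maximum likelihood gene tree.
As a consequence, the maximum likelihood supertree converges to the species tree at rate $N^{-1/2}$, where $N$ is the smallest number of loci covering a quartet of species.
\end{abstract}

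\section{Introduction}

Many phylogenomic analyses proceed in two steps.
A gene tree is estimated from the alignment of each locus, usually by maximum likelihood (ML), and the gene trees are then combined into a species tree.
If the first step makes no errors, the second is well understood: under the multispecies coalescent, the gene tree distribution determines the species tree \citep{adr2011}, and there are many consistent ways to recover it \citep[e.g.][]{mossel2010,astral}.
However, recombination limits the length of a locus.
Sequencing more of the genome therefore gives more gene trees, but not more accurate ones.

\citet{rnw2019} showed that this is a serious obstacle.
For any fixed number of sites per locus, long-branch attraction can make a wrong quartet the most frequent ML gene tree, so that ASTRAL and similar topology-based methods converge to a wrong species tree.
Gene tree estimation error also biases estimated branch lengths \citep{sayyari2016}.
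The positive results that we know for summary methods with short loci either assume a molecular clock \citep{rw2015,zhu2021} or postulate a model of gene tree error instead of deriving it from the sequences \citep{zhang2022}.
Other guarantees are obtained by skipping the first step and working with the sequences themselves \citep{chifman2015,dnr2015,dmnr2017,long2019,alr2019,durden2019}.
These results leave a basic question unanswered.
Do existing summary methods merely combine the gene trees in the wrong way, or has the species tree already been lost when the gene trees were estimated?

The ML supertree of \citet{steel2008} is a natural tool for this question, because it accepts any probability model for the input trees, errors included.
\citet{ho2021} extended its analysis to trees with branch lengths and proved convergence for identifiable and regular models.
They verified these conditions for the exponential error model.
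As their first open direction, they proposed treating the multispecies coalescent together with the errors caused by short sequences.
The difficulty is identifiability.
An ML gene tree is the solution of a non-convex optimization problem, and no tractable formula for its distribution is available.

In this paper, we solve the problem for generic species trees under symmetric substitution models, with no clock and with a separate population size on every ancestral branch.
We use only one property of an ML gene tree: two species are at distance zero exactly when their sequences are identical.
Our main result is that the probabilities of these coincidences determine the entire species tree.
It follows that the ML supertree is consistent, and converges at the parametric rate, for every fixed locus length of at least three sites.
To our knowledge, this is the first consistency theorem without a clock for a method whose only input is ML gene trees from loci of an arbitrary such length.
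It applies, in particular, to almost every point of an open set of species trees on which ASTRAL, given the same gene trees, is inconsistent.

\section{Mathematical framework}

Let $X$ be a set of $n$ species.
A \emph{species tree} is a pair $\tree=(S,\theta)$, where $S$ is a rooted binary topology with leaf set $X$ and root $\rho$.
The vector $\theta$ assigns a length $m_v>0$ to the branch above each vertex $v\neq\rho$, and a coalescence rate $r_v>0$ to the branch above each internal vertex $v$, including $\rho$.
The branch above $\rho$ is infinite.
Thus $\theta$ ranges over
\[
\Theta_S=(0,\infty)^{3n-3}.
\]
Lengths are measured in mutation units, so $1/r_v$ is proportional to the product of population size and mutation rate.
The leaves need not be equidistant from the root.
A \emph{cherry} is a pair of leaves with the same parent, and a \emph{clade} is the set of leaves below a vertex.

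Each locus has a genealogy drawn from the multispecies coalescent \citep{rannala2003}.
One lineage starts at each leaf and moves towards the root, and in the branch above $v$ each pair of lineages merges at rate $r_v$ per unit length.
We use repeatedly the fact that the lineages of a subset of species follow the same process, whichever other lineages are present.
Given the genealogy, $L$ sites evolve independently under the symmetric model with $q\ge2$ states: the ancestral state is uniform, and a site is resampled uniformly at rate one.
The cases $q=2$ and $q=4$ are the Cavender--Farris--Neyman and Jukes--Cantor models.

There are $k$ independent loci, generated by a true species tree $\tree^*=(S^*,\theta^*)$.
Locus $i$ is sequenced in a fixed subset $X_i\subset X$.
A gene tree method is applied to its alignment, and we observe only the output $G_i$, a tree on $X_i$ with branch lengths in $[0,\infty]$.
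The method may be randomized, for instance to break ties, but it has finitely many possible outputs for each alignment.
We write $\mc P^Y_\tree$ for the resulting distribution of the output when the species tree is $\tree$ and the sequenced species are $Y$.
An \emph{ML supertree} $\hat\tree_k=(\hat S_k,\hat\theta_k)$ is a maximizer, over all species trees, of
\[
\ell_k(\tree)=\sum_{i=1}^k\log\mc P^{X_i}_\tree(G_i).
\]
We make one assumption on the gene tree method.

\begin{Assumption}[Faithfulness]\label{as:faithful}
Two species are at distance zero in the estimated gene tree if and only if their sequences at the locus are identical.
\end{Assumption}

This assumption does not require the estimated topology to be accurate or unbiased.
We verify it for ML gene trees in Section~\ref{sec:app}.

Write $a\sim b$ for the event that species $a$ and $b$ have identical sequences at a locus.
For distinct species, define the \emph{identity probabilities}
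\[
K_{ab}=\PP(a\sim b),\qquad K_{abc}=\PP(a\sim b\sim c),\qquad K_{ab,cd}=\PP(a\sim b,\ c\sim d).
\]
Let $K(\tree)=K_S(\theta)$ be the vector of all of them.
Throughout, $\|\cdot\|$ is the maximum norm.

\begin{thm}[Identifiability]\label{thm:id}
Let $n\ge5$, $L\ge3$ and $q\ge2$.
For every topology $S^*$ there is a closed set $\mc E_{S^*}\subset\Theta_{S^*}$ of Lebesgue measure zero with the following property.
If $\theta^*\notin\mc E_{S^*}$, then there are $c_1,c_2>0$ such that every species tree $\tree=(S,\theta)$ with $\|K(\tree)-K(\tree^*)\|\le c_1$ satisfies
\[
S=S^*\qquad\text{and}\qquad\|\theta-\theta^*\|\le c_2\|K(\tree)-K(\tree^*)\|.
\]
In particular, no other species tree has the same identity probabilities as $\tree^*$.
\end{thm}

Only the true tree has to avoid the exceptional set.
The competing tree is arbitrary, and its parameters are not confined to a compact set.

We measure the coverage of the loci by
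\[
N_k=\min_{Y\subset X,\ |Y|=4}|\{i\le k:Y\subset X_i\}|.
\]

\begin{thm}[Convergence]\label{thm:conv}
Let $n\ge5$, $L\ge3$, $q\ge2$ and $\theta^*\notin\mc E_{S^*}$, and suppose that Assumption~\ref{as:faithful} holds.
There is a constant $C$, depending only on $\tree^*$, $L$, $q$ and the gene tree method, such that the following holds for every $\delta\in(0,1)$.
If $N_k\ge C\log(2/\delta)$, then with probability at least $1-\delta$ an ML supertree exists, and every ML supertree satisfies
\[
\hat S_k=S^*\qquad\text{and}\qquad\|\hat\theta_k-\theta^*\|\le C\sqrt{\frac{\log(2/\delta)}{N_k}}.
\]
\end{thm}

Thus the ML supertree is consistent whenever $N_k\to\infty$, and the probability of a wrong rooted topology decays exponentially in $N_k$.
This includes every design with the weak covering property of \citet{ho2021}.

\begin{Remark}
When $N_k$ is proportional to $k$, the order $k^{-1/2}$ cannot be improved uniformly near $\theta^*$.
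Indeed, the alignment probabilities are positive and smooth in $\theta$, so two parameters at distance $\eps k^{-1/2}$ give data distributions whose Kullback--Leibler divergence is $O(\eps^2)$.
\end{Remark}

\begin{Remark}\label{rem:moment}
The gene tree method does not have to be known.
Let $\hat K$ consist of the empirical frequencies of the identity events, each computed from the gene trees that contain the relevant species.
By Theorem~\ref{thm:id} and Hoeffding's inequality, a minimizer of $\|K(\tree)-\hat K\|$ also satisfies the conclusion of Theorem~\ref{thm:conv}.
\end{Remark}

\section{Convergence of the maximum likelihood supertree}

Let $d_{ab}$ be the random distance between $a$ and $b$ in the genealogy, and let $D(a,b)$ be their distance in the species tree.
Write $\dep(v)$ for the distance from $\rho$ to $v$, and $a\wedge b$ for the most recent common ancestor of $a$ and $b$ in $S$.
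Put $\kappa=q-1$.
Two sequences at distance $d$ are identical with probability
\[
h(d)=\left(\frac{1+\kappa e^{-d}}{q}\right)^L=\sum_{j=0}^Lw_je^{-jd},
\]
where all $w_j$ are positive.
Therefore
\begin{equation}\label{eq:pair}
K_{ab}=\sum_{j=0}^Lw_jM_j(a,b),\qquad M_j(a,b)=\E\,e^{-jd_{ab}}.
\end{equation}

The idea of the proof is as follows.
\citet{dnr2015} showed that $-\log M_1$ is a tree metric with the unrooted topology of $S$.
We observe only the sum \eqref{eq:pair}, so we need to separate its terms.
If the pendant branch of $a$ could be lengthened by $-\log t$, the sum would become a polynomial in $t$ with coefficients $w_jM_j(a,b)$.
This experiment cannot be performed on data, but it can be performed on a hypothetical open set of non-identifiable parameters.
We show that, as a pendant branch in a cherry is lengthened, a competing species tree is forced to change in a matching way.
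The two trees then share the individual moments $M_j$, and this will be enough to prove that they are equal.

We call a property \emph{generic} if it holds outside the zero set of an analytic function on $\Theta_S$ that is not identically zero.
Finitely many generic properties hold simultaneously on a dense open set.
The \emph{rank} of a family of coordinates of $K_S$ is the maximal rank of its Jacobian, which is attained generically.

\subsection{Structure of the identity probabilities}

We call a set or map \emph{definable} if it is first-order definable in the real field with the exponential function.
This property is used only in Section~\ref{sec:proofid}.

\begin{Lemma}\label{lem:analytic}
The probability of each alignment, and hence $K_S$, is an analytic and definable function on $\Theta_S$.
\end{Lemma}

\begin{proof}
At each site, a species inherits its state from the most recent resampling event on its lineage.
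Going back in time, record for each lineage and site the set of descendant species that have not yet met such an event.
A merger unites these sets.
A resampling event on a nonempty set removes it and records it as a block.
The blocks finally receive independent uniform states.

This is a finite Markov chain that never returns to a state it has left.
On the branch above $v$, its generator is thus a triangular matrix with entries affine in $r_v$, or constant if $v$ is a leaf.
The entries of the exponential of a triangular matrix are polynomials in its entries and in divided differences of $\exp$ at its diagonal entries, so they are analytic and definable.
On the root branch, the absorption probabilities are rational in $r_\rho$, with no poles in $(0,\infty)$.
Alignment probabilities are finite sums of products of these quantities.
\end{proof}

Suppose that $n\ge4$ and that $\{a,b\}$ is a cherry with parent $v$.
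Deleting $a$ gives a species tree $(S-a,\pi)$ in which the pendant branch of $b$ has length $\bar m_b=m_b+m_v$.
With $\bar m_a=m_a+m_v$ and $\tau=r_vm_v$, we may use $(\pi,\bar m_a,\tau,m_v)$ as coordinates on $\Theta_S$.

\begin{Lemma}\label{lem:cherry}
In these coordinates, the following hold for distinct $z,z'\notin\{a,b\}$.
\begin{itemize}
\item[(a)] The coordinates of $K_S$ that omit $a$ form the vector $K_{S-a}(\pi)$.
Those that do not involve both $a$ and $b$ depend only on $(\pi,\bar m_a)$.
The law of $d_{az}-\bar m_a$ depends only on $\pi$, and $\partial K_{az}/\partial\bar m_a<0$.
\item[(b)] Let $F$ be the event that $a$ and $b$ do not merge in the branch above $v$, and let $\chi=\chi(\pi,\bar m_a)$ be the conditional covariance, given $F$, of the indicators of $a\sim b$ and $z\sim z'$. Then
\[
K_{ab,zz'}-K_{ab}K_{zz'}=e^{-\tau}\chi,
\]
and generically $\chi\ne0$.
\item[(c)] $\partial K_{ab}/\partial m_v>0$ everywhere.
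\end{itemize}
\end{Lemma}

\begin{proof}
(a) If only one of $a,b$ is followed, nothing merges in the branch above $v$.
The sign of the derivative follows from $h'<0$.

(b) We have $\PP(F)=e^{-\tau}$, and $d_{zz'}$ is independent of what happens to the lineages in the branch above $v$.
On the complement of $F$, the common ancestor of $a$ and $b$ has no other sampled descendants.
By the symmetry of the substitution model, the probability of $a\sim b$, given the genealogy and the sequence of that ancestor, is $h(d_{ab})$ whatever the sequence is.
Hence $a\sim b$ and $z\sim z'$ are conditionally independent on the complement of $F$.
Splitting $\E[\mathbf 1_{a\sim b}(\mathbf 1_{z\sim z'}-K_{zz'})]$ according to $F$ gives the formula.

To see that the covariance is not identically zero, let all branch lengths tend to zero with the rates fixed.
The limit is a single population with coalescence rate $r=r_\rho$.
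As $r\to\infty$, the events $a\not\sim b$ and $z\not\sim z'$ each have probability $O(1/r)$.
Their intersection has probability at least a constant times $1/r$, because one substitution on an internal branch separating $\{a,z\}$ from $\{b,z'\}$ causes both.
So the covariance is positive for large $r$.

(c) We have
\[
K_{ab}=\int_0^1\tau e^{-\tau s}\,h\bigl(\bar m_a+\bar m_b-2m_v(1-s)\bigr)\,ds+e^{-\tau}\PP(a\sim b\mid F).
\]
The last term does not depend on $m_v$, and $h'<0$.
\end{proof}

\subsection{Rank of the Jacobian}

\begin{Lemma}\label{lem:four}
Let $X=\{a,b,c,d\}$ and let $\{a,b\}$ be a cherry.
The seven coordinates
\[
K_{ac},\ K_{ad},\ K_{bc},\ K_{bd},\ K_{cd},\ K_{acd},\ K_{bcd}
\]
have rank seven.
\end{Lemma}

\begin{proof}
The triples $\{a,c,d\}$ and $\{b,c,d\}$ induce the same three-leaf species tree, apart from the length of one pendant branch.
Call its topology $((1,2),3)$ and let $u$ be the parent of $1$ and $2$.
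If $S=(((a,b),c),d)$, then $a$ and $b$ play the role of $1$, while $c=2$ and $d=3$.
If $S=((a,b),(c,d))$, then $a$ and $b$ play the role of $3$, while $c=1$ and $d=2$.
Up to exchanging $c$ and $d$, these are the only cases.
The seven coordinates depend on the four pendant lengths $\bar m_a,\bar m_b,m_c,m_d$ and on $m_u,r_u,r_\rho$.

\smallskip
\textbf{An expansion.}
Set $r_\rho=1/(\eps\sigma)$, $r_u=1/(\eps s)$ and $m_u=\eps s\tau_u$.
Index the pairs $12,13,23$ by $i=1,2,3$.
The distance of pair $i$ in the genealogy is the sum of its two pendant lengths plus $\eps\xi_i$, where the law of $\xi$ depends only on $(\sigma,s,\tau_u)$ and $\E\xi_2=\E\xi_3$.
The covariance matrix of $\xi$ is
\begin{equation}\label{eq:cov}
\Sigma=\begin{pmatrix}A&\Gamma&\Gamma\\ \Gamma&B&B-2\Gamma\\ \Gamma&B-2\Gamma&B\end{pmatrix},
\qquad A=\Var\xi_1,\quad B=4\sigma^2,\quad\Gamma=\tfrac13Be^{-\tau_u}.
\end{equation}
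To check this, condition on whether $1$ and $2$ merge below the root, which does not affect the law of $\xi_2$ or of $\xi_3$.
If they do, then $\xi_2=\xi_3$ is independent of $\xi_1$.
Otherwise, with probability $e^{-\tau_u}$, three lineages enter the root branch.
In a unit-rate coalescent of three lineages, two different pairwise merging times have variance $1$ and covariance $\frac19+\frac23-\frac49=\frac13$.
This gives \eqref{eq:cov}.

The variance $A$ is a quadratic in $s$ with positive leading coefficient.
So $(A,B,\Gamma)$ can be used in place of $(\sigma,s,\tau_u)$ as coordinates on some open set.
Fix positive numbers $\lambda_a,\lambda_b,\lambda_c,\lambda_d$.
For $\eta\in\R^4$ and small $\eps$, choose the four pendant lengths so that
\[
\E\,d_{xy}=\lambda_x+\lambda_y+\eps^2(\eta_x+\eta_y)\qquad\text{for }\{x,y\}\ne\{a,b\}.
\]
This is achieved by subtracting $\eps\E\xi_1/2$ from $\lambda_x+\eps^2\eta_x$ for species in roles $1$ and $2$, and $\eps(\E\xi_2-\E\xi_1/2)$ for species in role $3$.

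Three sequences with pairwise distances $d_1,d_2,d_3$ are identical with probability $H=(P/q^2)^L$, where
\[
P=1+\kappa(x_1+x_2+x_3)+4\omega,\qquad x_i=e^{-d_i},\qquad\omega=\tfrac14\kappa(\kappa-1)\sqrt{x_1x_2x_3}.
\]
The functions $h$ and $H$ have bounded third derivatives at nonnegative arguments, and $\xi$ has locally bounded third moments.
By Taylor's theorem, the vector of the seven coordinates equals
\[
K^0+\eps^2\,\Phi(\eta,A,B,\Gamma)+O(\eps^3)
\]
uniformly on a closed ball in $\R^7$, where $K^0$ is constant and $\Phi$ is linear.
If $\Phi$ is invertible, Brouwer's theorem shows that the image of this ball has interior points for small $\eps$.
Sard's theorem then gives rank seven.
It remains to choose $\lambda$ so that $\Phi$ is injective.

\smallskip
\textbf{The kernel equations.}
Suppose $\Phi(\eta,A,B,\Gamma)=0$.
Let
\[
R(d)=-\frac{h''(d)}{h'(d)}=1+(L-1)\frac{\kappa e^{-d}}{1+\kappa e^{-d}}.
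\]
This function is strictly decreasing and not affine.
The equation for the pair $x,y$ is
\begin{equation}\label{eq:kerpair}
\eta_x+\eta_y=\tfrac12V_{xy}R(\lambda_x+\lambda_y),
\end{equation}
where $V_{xy}=A$ if the pair has roles $1,2$, and $V_{xy}=B$ otherwise.
Substituting \eqref{eq:kerpair} into the equation for a triple gives
\[
\sum_{i,j}\Sigma_{ij}\,\partial_i\partial_jH+\sum_i\Sigma_{ii}R(d_i)\,\partial_iH=0,
\]
evaluated at the distances $d_i$ of the form $\lambda_x+\lambda_y$.
Put $P_i=-\partial_iP=\kappa x_i+2\omega$ and $y_i=\kappa x_i/(1+\kappa x_i)$.
Then $\partial_i^2P=\kappa x_i+\omega$, and $\partial_i\partial_jP=\omega$ for $i\ne j$.
After division by $Lq^{-2L}P^{L-2}$, the equation reads $\sum_{i,j}\Sigma_{ij}\beta_{ij}=0$, where
\[
\beta_{ii}=-P\omega+(L-1)P_i(P_i-Py_i),\qquad\beta_{ij}=P\omega+(L-1)P_iP_j\quad(i\ne j).
\]
By \eqref{eq:cov}, this is
\begin{equation}\label{eq:kertriple}
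A\beta_{11}+B(\beta_{22}+\beta_{33}+2\beta_{23})+2(L-1)\Gamma\,(P_1P_2+P_1P_3-2P_2P_3)=0.
\end{equation}

Suppose $x_1=x_2=x_3=x$.
The coefficient of $\Gamma$ vanishes, and \eqref{eq:kertriple} becomes
\begin{equation}\label{eq:equi}
A\beta_{11}+2B(\beta_{11}+\beta_{12})=0.
\end{equation}
For small $x$, both $\beta_{11}$ and $3\beta_{11}+2\beta_{12}$ are nonzero.
Indeed, if $\kappa\ge2$, both equal $-\omega+O(x^2)$, and $\omega$ has order $x^{3/2}$.
If $\kappa=1$, they equal $-2(L-1)x^3/(1+x)$ and $2(L-1)x^2(1-2x)/(1+x)$.
On the other hand, the coefficient of $\Gamma$ in \eqref{eq:kertriple} is nonzero if $x_1=x_2\ne x_3$ or $x_1\ne x_2=x_3$.
Let $\lambda^0$ be a point at which $\lambda_a=\lambda_c=\lambda_d$ is large and $\lambda_b$ is different.

\smallskip
\textbf{The case $S=(((a,b),c),d)$.}
Take $\lambda=\lambda^0$.
Computing $\eta_a-\eta_b$ from \eqref{eq:kerpair}, once through $c$ and once through $d$, gives $A=B$.
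Equation \eqref{eq:equi} for $\{a,c,d\}$ gives $A=B=0$.
For $\{b,c,d\}$ we have $x_1=x_2\ne x_3$, so $\Gamma=0$.

\smallskip
\textbf{The case $S=((a,b),(c,d))$.}
The same computation of $\eta_a-\eta_b$ gives
\[
B\,\bigl[R(\lambda_a+\lambda_c)-R(\lambda_b+\lambda_c)-R(\lambda_a+\lambda_d)+R(\lambda_b+\lambda_d)\bigr]=0.
\]
The bracket is not identically zero, because $R$ is not affine.
When $B=0$, the equations \eqref{eq:kertriple} for the two triples form a linear system in $(A,\Gamma)$.
At $\lambda^0$ this system is triangular with nonzero diagonal, since $x_1\ne x_2=x_3$ for $\{b,c,d\}$.
By analyticity, we can choose $\lambda$ at which both the bracket and the determinant are nonzero.
Then $A=B=\Gamma=0$.

In both cases, \eqref{eq:kerpair} now gives $\eta=0$.
\end{proof}

\begin{Lemma}\label{lem:rank}
For $n\ge4$, the map $K_S$ has rank $3n-3$.
\end{Lemma}

\begin{proof}
Choose a cherry $\{a,b\}$.
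The coordinates that do not involve both $a$ and $b$ have rank $3n-5$ as functions of $(\pi,\bar m_a)$.
For $n=4$ this is Lemma~\ref{lem:four}, and for $n\ge5$ it follows from Lemma~\ref{lem:cherry}(a) and induction.
Now append the functions $K_{ab,zz'}-K_{ab}K_{zz'}$ and $K_{ab}$, and the variables $\tau$ and $m_v$.
By Lemma~\ref{lem:cherry}(b,c), the Jacobian is block triangular and its two new diagonal entries are generically nonzero.
\end{proof}

The next lemma shows that ranks detect cherries.
The idea of distinguishing phylogenetic models by the ranks of subfamilies of coordinates is due to \citet{hollering2021}.

\begin{Lemma}\label{lem:detect}
Let $n\ge5$.
The pair $\{a,b\}$ is a cherry if and only if the coordinates that do not involve both $a$ and $b$ have rank at most $3n-5$.
\end{Lemma}

\begin{proof}
For a cherry, the bound follows from Lemma~\ref{lem:cherry}(a).
Suppose $\{a,b\}$ is not a cherry.
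After exchanging $a$ and $b$ if necessary, the parent $v$ of $a$ is not the root.
Let $u$ be the other child of $v$.
Restrict to the submodel with $r_v=r_u$ if $u$ is internal, and with $r_v=1$ if $u$ is a leaf.
Deleting $a$ and joining the branches above $u$ and $v$ then gives a species tree on $n-1$ leaves, whose parameter we again call $\pi$.
The submodel has coordinates $(\pi,\bar m_a,m_v)$, where $\bar m_a=m_a+m_v$.

The coordinates of $K_S$ that omit $a$ depend only on $\pi$, and have rank $3n-6$ by Lemma~\ref{lem:rank}.
To obtain rank $3n-4$, it suffices to find $y,z\notin\{a,b\}$ such that the Jacobian determinant of $(K_{ay},K_{az})$ with respect to $(\bar m_a,m_v)$ is not identically zero.

Suppose first that some leaf $z\ne b$ is not below $v$.
There is also a leaf $y\ne b$ below or equal to $u$, since $u\ne b$.
Then $K_{az}$ does not depend on $m_v$ and has a negative derivative in $\bar m_a$.
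Increasing $m_v$ allows $a$ and $y$ to start merging earlier, and differentiation gives
\[
\frac{\partial K_{ay}}{\partial m_v}=r_v\bigl[h(D(a,y))-K_{ay}\bigr]>0.
\]
So the determinant is nonzero.

Otherwise, $b$ and $v$ are the children of the root.
Take any two leaves $y,z$ below $u$, and replace the coordinate $\bar m_a$ by $s=\bar m_a-2m_v$.
With $r=r_v$, we have
\[
K_{ay}=\sum_{j=0}^Lw_j\,g_j(m_v)\,e^{-j(s+\dep(y))},\qquad
g_j(m)=\frac r{r+2j}+e^{-(r+2j)m}\left(\frac{r_\rho}{r_\rho+2j}-\frac r{r+2j}\right),
\]
and likewise for $z$.
The depths of $y$ and $z$ can be varied independently.
If the determinant vanished identically, the polynomials $\sum_jjw_jg_jt^j$ and $\sum_jw_jg_j't^j$ would therefore be proportional, so that $g_2'/g_1'=2g_2/g_1$ whenever $r\neq r_\rho$.
As $m_v\to\infty$, the left side tends to zero and the right side has a positive limit.
This is a contradiction.
\end{proof}

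\subsection{Two uniqueness lemmas}

The first lemma uses the greatest common divisor argument familiar from L\"uroth's theorem.

\begin{Lemma}\label{lem:poly}
Let $P_1,P_2,Q_1,Q_2$ be real polynomials of degree $L$ that vanish at zero, with $\gcd(P_1(t),P_2(t))=t$.
Suppose that $P_i(t)=Q_i(\varphi(t))$ for $i=1,2$ and all $t$ near $1$, where $\varphi$ is continuous and $\varphi(1)=1$.
Then $P_1=Q_1$ and $P_2=Q_2$.
\end{Lemma}

\begin{proof}
Let $g(Y)$ be the monic greatest common divisor of $P_1(Y)-P_1(t)$ and $P_2(Y)-P_2(t)$ over $\R(t)$.
These two polynomials have constant leading coefficients in $Y$.
By Gauss's lemma, $g$ lies in $\R[t][Y]$ and divides both of them in that ring.
Setting $t=0$ shows that $g$ has degree at most one, so $g=Y-t$.
Euclid's algorithm computes $g$ within the field generated by $P_1(t)$ and $P_2(t)$.
Hence $t=\Psi(P_1(t),P_2(t))$ for a rational function $\Psi$.

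Set $f(s)=\Psi(Q_1(s),Q_2(s))$.
Then $f(\varphi(t))=t$ for all but finitely many $t$ near $1$.
So $P_i(f(s))=Q_i(s)$ for infinitely many $s$, and therefore identically.
It follows that $f$ has no finite pole and is a polynomial of degree one.
Its value $f(0)$ is a common root of $P_1$ and $P_2$, so $f(0)=0$.
By continuity $f(1)=1$.
Thus $f(s)=s$.
\end{proof}

The second lemma is a sign-change argument of the kind used for demographic histories by \citet{bhaskar2014}.
By a \emph{hazard} we mean a nonnegative right-continuous function $f$ on $\R$ that is constant between finitely many jumps, zero near $-\infty$ and positive near $+\infty$.
It defines a random variable $T$ through $\PP(T>t)=\exp(-\int_{-\infty}^tf)$.
For example, the hazard of $d_{ab}/2$ is zero up to $D(a,b)/2$, and then takes in turn the rates of the branches above $a\wedge b$.

\begin{Lemma}\label{lem:sign}
Let $T$ and $\tilde T$ have hazards $f$ and $\tilde f$.
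Suppose $\R$ is a union of three intervals, on each of which $f-\tilde f$ is nonnegative or nonpositive.
If $\E e^{-2jT}=\E e^{-2j\tilde T}$ for $j=1,2,3$, then $f=\tilde f$.
\end{Lemma}

\begin{proof}
The function $\int_{-\infty}^t(f-\tilde f)$ starts at zero and is monotone on each of the three intervals, so it changes sign at most twice.
The difference $\Delta$ of the two distribution functions has the same sign.
Integration by parts gives $\int e^{-2jt}\Delta(t)\,dt=0$ for $j=1,2,3$.
Choose a nonzero polynomial $p$ of degree at most two with $p(e^{-2t})\Delta(t)\ge0$ for all $t$.
Then $\int e^{-2t}p(e^{-2t})\Delta(t)\,dt=0$, which forces $\Delta=0$.
\end{proof}

\subsection{Rigidity of the species tree}

\begin{Lemma}\label{lem:rigid}
Let $n\ge5$ and $L\ge3$.
Let $U\subset\Theta_S$ be nonempty and open, and let $\psi:U\to\Theta_{S'}$ be a $C^1$ map with $K_{S'}\circ\psi=K_S$.
Then $S'=S$, and $\psi(\theta)=\theta$ for some $\theta\in U$.
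\end{Lemma}

\begin{proof}
By Lemma~\ref{lem:rank} and the chain rule, we can shrink $U$ so that $\psi$ is a diffeomorphism onto an open set.
Every family of coordinates then has the same rank for $S$ and $S'$.
By Lemma~\ref{lem:detect}, the two topologies have the same cherries.
Moreover, we can choose $\theta\in U$ so that the finitely many generic properties used below hold both at $\theta$ and at $\theta'=\psi(\theta)$.
Quantities belonging to $(S',\theta')$ carry a prime.

\smallskip
\textbf{Step 1: separating the moments.}
We claim that, for every cherry $\{a,b\}$,
\begin{equation}\label{eq:moments}
M_j(a,z)=M_j'(a,z)\qquad\text{for all }z\notin\{a,b\}\text{ and }1\le j\le L.
\end{equation}
For $t$ near $1$, let $\theta(t)$ be obtained from $\theta$ by adding $-\log t$ to $m_a$.
Let $\pi'(t)$ and $\bar m_a'(t)$ be the coordinates of $\psi(\theta(t))$ introduced before Lemma~\ref{lem:cherry}.
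The identity probabilities that omit $a$ do not depend on $t$, so $K_{S'-a}(\pi'(t))$ is constant.
Since $n-1\ge4$, Lemma~\ref{lem:rank} shows that generically $K_{S'-a}$ is injective near $\pi'(1)$.
Hence $\pi'(t)$ is constant.

Set $\varphi(t)=\exp(\bar m_a'(1)-\bar m_a'(t))$ and
\[
P_z(t)=\sum_{j=1}^Lw_jM_j(a,z)t^j,\qquad Q_z(t)=\sum_{j=1}^Lw_jM_j'(a,z)t^j.
\]
By Lemma~\ref{lem:cherry}(a), equality of the two values of $K_{az}$ says that $P_z(t)=Q_z(\varphi(t))$.
The function $\varphi$ is the same for every $z$.

Take a second leaf $y\notin\{a,b,z\}$.
Changing $m_z$ rescales the nonzero complex roots of $P_z$ and leaves $P_y$ unchanged.
So the resultant of $P_z(t)/t$ and $P_y(t)/t$ is not identically zero on $\Theta_S$, and generically $\gcd(P_z,P_y)=t$.
Lemma~\ref{lem:poly} gives \eqref{eq:moments}.

\smallskip
\textbf{Step 2: the root.}
If $x\wedge z=\rho$, then
\begin{equation}\label{eq:root}
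M_j(x,z)=e^{-jD}\frac r{r+2j},\qquad j=1,2,3,
\end{equation}
with $D=D(x,z)$ and $r=r_\rho$.
We claim that, if $v=x\wedge z\ne\rho$, then generically there are no $D\in\R$ and $r>0$ satisfying \eqref{eq:root}.

We always have $M_2>M_1^2$, and the equations for $j=1,2$ give $M_2/M_1^2=1+4/(r(r+4))$.
They therefore determine $r$ and $D$ as analytic functions on $\Theta_S$.
It is enough to find one parameter value at which the third equation fails.
Give all proper ancestors of $v$ the rate $r_\rho$, and take $r_v\ne r_\rho$.
The hazard of $d_{xz}/2$ then has exactly two jumps, whereas the right side of \eqref{eq:root} corresponds to a hazard with one jump.
Their difference is zero before the first of these three jumps and has at most three further pieces.
By Lemma~\ref{lem:sign}, the three equations cannot all hold.

Now fix a leaf $a$ in a cherry.
By \eqref{eq:moments} and the claim, the set $\{z:a\wedge z=\rho\}$ is the same in both trees, and $r_\rho=r_\rho'$.
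So the two roots split $X$ into the same two clades.
For $x$ and $z$ on opposite sides,
\[
K_{xz}=\sum_{j=0}^Lw_je^{-jD(x,z)}\frac{r_\rho}{r_\rho+2j}
\]
is strictly decreasing in $D(x,z)$.
Hence
\begin{equation}\label{eq:cross}
D(x,z)=D'(x,z)\qquad\text{whenever }x\wedge z=\rho.
\end{equation}

\smallskip
\textbf{Step 3: the topology.}
Here we use the monotonicity that underlies the tree metric of \citet{dnr2015}.
Let $\{a,b\}$ be a cherry, let $Y$ be the side of the root that contains it, and fix $z\notin Y$.
For $y\in Y\setminus\{a,b\}$, define
\[
J(y)=M_1(a,y)\,e^{D(a,z)+D(y,z)}.
\]
By \eqref{eq:moments} and \eqref{eq:cross}, the function $J$ is the same for both trees.

Let $Z_v$ be the depth at which two lineages starting from $v$ merge, counted as negative above the root.
Since $d_{ay}$ has the law of $\dep(a)+\dep(y)-2Z_{a\wedge y}$, we have
\[
J(y)=e^{2\dep(z)}\,\E e^{2Z_{a\wedge y}}.
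\]
Let $w$ be the parent of $v$.
With positive probability $Z_v>\dep(w)$, and conditionally on the opposite event $Z_v$ has the law of $Z_w$.
As $Z_w\le\dep(w)$, we get $\E e^{2Z_v}>\E e^{2Z_w}$.
Thus $J(y)$ depends only on $a\wedge y$ and decreases strictly as this vertex moves towards the root.
The clades between $\{a,b\}$ and $Y$ are therefore exactly the sets $\{a,b\}\cup\{y:J(y)\ge t\}$ with $t\in\R$.
Every clade with at least two leaves contains a cherry, so $S=S'$.

\smallskip
\textbf{Step 4: the depths of the leaves.}
As $n\ge5$, some child $u$ of the root has at least three leaves below it.
Choose a cherry $\{a,b\}$ below $u$ and a leaf $y$ with $a\wedge y=u$; then $y\ne b$.
The hazard of $d_{ay}/2$ takes the values $0,r_u,r_\rho$, and changes at $D(a,y)/2$ and $D(a,y)/2+m_u$.
The same description holds for $\theta'$, with the same final value.
The difference of the two hazards thus has at most three nonzero pieces.
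By \eqref{eq:moments} and Lemma~\ref{lem:sign}, the hazards are equal.
Generically $r_u\ne r_\rho$, so $D(a,y)$ and $m_u$ are the same in both trees.
For $z$ on the other side of the root,
\[
2\dep(a)=D(a,y)+2m_u+D(a,z)-D(y,z).
\]
So $\dep(a)$ is the same in both trees.
By \eqref{eq:cross}, so is the depth of every leaf.

\smallskip
\textbf{Step 5: the remaining parameters.}
Consider first the internal vertices $v\ne\rho$ that are not parents of cherries, working down from the root.
Suppose that the depths and rates of all proper ancestors of $v$ agree, and let $w$ be the parent of $v$.
Choose a cherry $\{a,b\}$ below $v$ and a leaf $y\ne b$ with $a\wedge y=v$.
The two hazards of $d_{ay}/2$ agree from the point $\frac12(\dep(a)+\dep(y))-\dep(w)$ onwards.
Before that point each has a single jump.
By \eqref{eq:moments} and Lemma~\ref{lem:sign}, they are equal.
The position and size of the jump show that $\dep(v)$ and $r_v$ agree.

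Finally, let $v$ be the parent of a cherry $\{a,b\}$.
Since $n\ge5$, there are two other leaves $z,z'$ that do not form a cherry.
The quantity $\chi$ in Lemma~\ref{lem:cherry}(b) then depends only on the depths of leaves and on the depths and rates of vertices that are not parents of cherries.
So it is the same in both trees, and it is generically nonzero.
Hence $r_vm_v=r_v'm_v'$.
Apart from $m_v$, all quantities in the formula for $K_{ab}$ in the proof of Lemma~\ref{lem:cherry}(c) now agree.
That lemma gives $m_v=m_v'$, and then $r_v=r_v'$.
Thus $\theta=\theta'$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:id}}\label{sec:proofid}

The real exponential field is o-minimal \citep{wilkie1996}.
Definable sets therefore have a dimension, with the following properties \citep[Chapters 4, 6 and 7]{vdd1998}.
\begin{itemize}
\item[(i)] A definable subset of $\R^p$ has dimension less than $p$ if and only if it has empty interior. In that case its closure has measure zero. The dimension of a finite union is the largest of the dimensions.
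\item[(ii)] Definable maps do not increase dimension, and those with discrete fibers preserve it.
\item[(iii)] If $Z$ is nonempty and definable, then $\dim(\overline Z\setminus Z)<\dim Z$.
\item[(iv)] A definable family of nonempty sets has a definable selection. A definable map on an open set is $C^1$ on a dense open subset.
\end{itemize}

Let $p=3n-3$, and let $\Theta_S^\circ$ be the set on which the Jacobian of $K_S$ has rank $p$.
By Lemmas~\ref{lem:analytic} and~\ref{lem:rank}, it is definable and its complement has dimension less than $p$.

Let $\mc A_S$ be the definable set of $\theta\in\Theta_S$ for which a different species tree has identity probabilities $K_S(\theta)$.
Suppose $\dim\mc A_S=p$.
There are finitely many topologies, so (i) and (iv) give a topology $S'$, a nonempty open set $U$ and a $C^1$ map $\psi:U\to\Theta_{S'}$ such that $K_{S'}\circ\psi=K_S$ and $(S',\psi(\theta))\ne(S,\theta)$ throughout $U$.
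This contradicts Lemma~\ref{lem:rigid}.
Hence $\dim\mc A_S<p$.

Next we exclude competitors that escape to the boundary of the parameter space.
Let $\mc B$ be the set of all limits of sequences $K_{S'}(\theta_i)$, where $S'$ is any topology and $\theta_i$ leaves every compact subset of $\Theta_{S'}$.
Identify $\Theta_{S'}$ with $(0,1)^p$ by applying $x\mapsto x/(1+x)$ to each coordinate, and let $Z_{S'}$ be the graph of $K_{S'}$.
Then $\mc B$ is the union of the projections of the sets $\overline{Z_{S'}}\setminus Z_{S'}$.
By (ii) and (iii), $\dim\mc B<p$.
The map $K_S$ has discrete fibers on $\Theta_S^\circ$, so $\Theta_S^\circ\cap K_S^{-1}(\mc B)$ also has dimension less than $p$.

Define $\mc E_S$ to be the closure in $\Theta_S$ of
\[
(\Theta_S\setminus\Theta_S^\circ)\ \cup\ \mc A_S\ \cup\ K_S^{-1}(\mc B).
\]
It has measure zero by (i).
Let $\theta^*\notin\mc E_{S^*}$ and suppose $K(\tree_i)\to K(\tree^*)$.
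Since $K(\tree^*)\notin\mc B$, every subsequence of $(\tree_i)$ has a further subsequence with a fixed topology $S$ and parameters converging in $\Theta_S$.
Since $\theta^*\notin\mc A_{S^*}$, the limit is $\tree^*$.
So, for small enough $c_1$, the inequality $\|K(\tree)-K(\tree^*)\|\le c_1$ forces $S=S^*$ and places $\theta$ in any prescribed neighborhood of $\theta^*$.
The Jacobian at $\theta^*$ is injective, which gives the required bound on a small enough neighborhood.
\qed

\subsection{Proof of Theorem \ref{thm:conv}}

For each leaf set $Y$ that occurs in the data, let $k_Y$ be the number of loci with $X_i=Y$, and let $\hat{\mc P}^Y$ be the empirical distribution of their estimated gene trees.
Up to a term that does not depend on $\tree$, the function $-\ell_k$ equals
\[
W(\tree)=\sum_Yk_Y\KL(\hat{\mc P}^Y,\mc P^Y_\tree).
\]
Fix a coordinate $K_\alpha$ of $K$.
By Assumption~\ref{as:faithful}, it is the probability of an event under $\mc P^Y_\tree$ whenever $Y$ contains the species involved.
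For such $Y$, the triangle inequality and Pinsker's inequality give
\[
|K_\alpha(\tree)-K_\alpha(\tree^*)|^2\le\KL(\hat{\mc P}^Y,\mc P^Y_\tree)+\KL(\hat{\mc P}^Y,\mc P^Y_{\tree^*}).
\]
Multiply by $k_Y$ and sum over these sets $Y$, whose total weight is at least $N_k$.
For every $\tree$ with $\ell_k(\tree)\ge\ell_k(\tree^*)$, we obtain
\begin{equation}\label{eq:level}
N_k\|K(\tree)-K(\tree^*)\|^2\le W(\tree)+W(\tree^*)\le2W(\tree^*).
\end{equation}

Let $\nu$ be the number of pairs $(Y,G)$ with $Y\subset X$ and $\mc P^Y_{\tree^*}(G)>0$.
This number is finite.
Let $p_0$ be the smallest of these probabilities.
By Hoeffding's inequality and a union bound, with probability at least $1-\delta$,
\[
k_Y\bigl(\hat{\mc P}^Y(G)-\mc P^Y_{\tree^*}(G)\bigr)^2\le\tfrac12\log(2\nu/\delta)
\]
for all such pairs with $k_Y>0$.
The Kullback--Leibler divergence is at most the $\chi^2$ divergence, so on this event
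\[
2W(\tree^*)\le\frac{\nu}{p_0}\log(2\nu/\delta).
\]
Suppose $N_k\ge C\log(2/\delta)$ with $C$ large enough.
Then \eqref{eq:level} and Theorem~\ref{thm:id} show that every $\tree$ with $\ell_k(\tree)\ge\ell_k(\tree^*)$ has topology $S^*$ and satisfies
\[
\|\theta-\theta^*\|\le c_2\sqrt{\frac{\nu\log(2\nu/\delta)}{p_0N_k}}.
\]
For large $C$ this closed ball lies in $\Theta_{S^*}$.
So $\ell_k$ attains its maximum, and every maximizer has the stated properties.
\qed

\section{Applications: maximum likelihood gene trees}\label{sec:app}

We now let the gene tree method be ML, over all unrooted binary topologies and all branch lengths in $[0,\infty]$.
The fitted substitution model may be any fixed irreducible reversible model on the $q$ states, and need not be the true one.
As in \citet{rnw2019}, ties between topologies are broken at random.
We take the choice to be uniform, and fix one optimal vector of branch lengths for each optimal topology.

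We compare the ML supertree with exact ASTRAL, which returns an unrooted binary tree sharing the largest total number of quartets with the input topologies.
Part (b) below adapts the long-branch construction of \citet{rnw2019} to any number of species.
It shows that the failure of ASTRAL cannot be removed by excluding a null set.

\begin{thm}\label{thm:ml}
Let $n\ge5$, $L\ge3$ and $q\ge2$.
\begin{itemize}
\item[(a)] ML gene trees satisfy Assumption~\ref{as:faithful}, so Theorem~\ref{thm:conv} applies to them.
\item[(b)] Suppose $X_i=X$ for all $i$. For every topology $S^*$, there is a nonempty open subset of $\Theta_{S^*}$ on which the ML supertree is consistent, while ASTRAL, applied to the same ML gene trees, returns a wrong unrooted topology with probability tending to one.
\end{itemize}
\end{thm}

\begin{proof}
(a) Transition probabilities along a branch of positive length are positive.
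So an alignment has positive likelihood on a tree exactly when any two leaves at distance zero carry the same sequence.
In particular, different sequences are at positive distance in an ML tree.

Suppose $a$ and $b$ have the same sequence but are at positive distance in an ML tree.
Let $Y$ be the set of leaves at distance zero from $b$.
Remove these leaves and attach them to $a$ by branches of length zero.
The likelihood of the new tree is the probability, in the old tree, of the sequences outside $Y$.
This probability is a sum of $q^L$ positive terms, one for each sequence that the leaves in $Y$ could carry.
The old likelihood is just one of these terms, so it was not maximal.

(b) Choose leaves $a,c$ that do not form a cherry of the unrooted version of $S^*$.
Let $m_a$ and $m_c$ tend to $1$, all other lengths to zero, and all coalescence rates to infinity.
In the limiting alignment distribution, the other $n-2$ species have a common sequence, and $a$ and $c$ carry independently mutated copies of it.

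By (a), these $n-2$ species occupy a single point in every ML tree.
Such a tree reduces to a three-leaf tree with legs to $a$, to $c$ and to this point.
A topology with cherry $\{a,c\}$ can realize every such three-leaf tree.
Any other topology realizes exactly those whose third leg has length zero.
So either all topologies are optimal, or exactly those with cherry $\{a,c\}$ are.
The second case occurs with positive probability, since by (a) it occurs whenever $a$ and $c$ share a sequence different from that of the others.

The estimated topology is therefore drawn from a mixture of the uniform distribution and, with positive weight, the uniform distribution on trees with cherry $\{a,c\}$.
Under this mixture, the three resolutions of a quartet are equally likely unless it contains both $a$ and $c$.
If it does, the resolution that pairs $a$ with $c$ is strictly the most likely.
Hence the expected ASTRAL score is maximized exactly by the trees with cherry $\{a,c\}$.

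By continuity, each of these trees has a larger expected score than the true unrooted topology on a nonempty open subset of $\Theta_{S^*}$.
There the law of large numbers shows that ASTRAL is wrong with probability tending to one.
Removing the closed null set $\mc E_{S^*}$ leaves a nonempty open set on which Theorem~\ref{thm:conv} also applies.
\end{proof}

\section{Discussion and Conclusion}

We have shown that, for almost every species tree on five or more species, replacing short alignments by their ML gene trees preserves enough information to recover the rooted topology and all numerical parameters.
The inconsistency found by \citet{rnw2019} can thus be overcome without longer loci, without a clock and without returning to the sequences.
It suffices to keep track of the branches of length zero and to model the estimation error.
For symmetric substitution models and generic parameters, this answers the first open question of \citet{ho2021}.

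The result has several limitations.
First, we do not describe the exceptional set, and we do not know whether it can be taken to be empty.
In particular, the theorems make no claim about a prescribed null subset of the parameters, such as the ultrametric trees.
Second, the constants are not explicit.
They may be very large when loci are so long, or species so distant, that identical sequences are rare.
The ML supertree uses more of each gene tree than our proof does, and may perform much better than our bound in that regime.
Third, the result is statistical.
We give no efficient algorithm for the ML supertree or for the simpler estimator in Remark~\ref{rem:moment}.

Our proof does not cover four species or loci with fewer than three sites.
It would also be useful to allow general reversible substitution and rate variation, for which $h$ is no longer a polynomial in $e^{-d}$.
Finally, it remains open whether, with enough species, the topologies of ML gene trees alone generically determine the species tree.

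\end{document}
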